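# Anchored Referral: Topology-Free and Efficient Routing in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local expert referral moves a query between neighboring clients by comparing density-based routing potentials. Ma, Wang, and Zhang (2026) fit these potentials by edgewise classification. For a fixed graph, $N$ samples, and $R$ communication rounds, they prove an error of $O_p(N^{-1/2}+R^{-1/2})$ and a normal limit with a sandwich covariance. We give an estimator, `AnchorDRM`, with non-asymptotic guarantees that do not depend on the topology. Suppose $m$ clients have sub-Gaussian $d$-dimensional representations, bounded slopes, and $n\gtrsim d+\log m$ samples each. Then one shared vector suffices to estimate all potentials at the minimax rate $\sqrt{(d+\log m)/n}$. A further $O(k)$ rounds with messages of size $O(d)$ bring the first-order variance of every comparison within $O(1/(kn))$ of an oracle that knows the baseline distribution. A matching lower bound shows that this excess variance is determined by the amount of data within communication range. On a fixed graph, finite second moments suffice to reach the centralized efficiency bound. In contrast, the variance of the edgewise estimator can be too large by a factor of order $m$, and of order $\sqrt m$ even between neighbors.

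## 1 Introduction

In decentralized federated learning, clients keep their data and exchange messages along the edges of a graph. When their distributions differ, the client that receives a query may not be the one best suited to it. Ma, Wang, and Zhang (2026) address this with *local expert referral*. Each client holds a routing potential, and a query moves toward neighbors of higher potential. Their method, `EdgeDRM`, learns the potentials from one binary source-classification loss per edge.

Their Theorem 1 gives an error of $O_p(N^{-1/2}+R^{-1/2})$ after $R$ stochastic gradient rounds, and a normal limit when $R/N\to\infty$. The graph and dimension are fixed, and curvature along the optimization trajectory is assumed. In a growing hospital network, this guarantee does not say whether two hospitals can still be compared accurately after hundreds of others join. Nor does it say how much accuracy is lost by having no server. We therefore ask: *how accurately can routing potentials be learned on an arbitrary graph, and how much communication does efficiency require?*

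Earlier work answers parts of this question. Centralized empirical likelihood is efficient for a fixed number of populations (Gilbert, 2000) and underlies `FedDRM` (Wang et al., 2026). Finite-sample bounds are available when only the intercepts are unknown (Micaletto, 2026). Federated causal methods estimate density ratios from one shared mean vector (Han et al., 2021, 2023), but these ratio estimates are generally inefficient. Appendix A gives further discussion.

Two difficulties arise. First, potentials are defined only up to a common shift, and fixing the shift at one client lets errors accumulate across the graph. Second, efficient estimation uses a normalization over all clients. `AnchorDRM` fixes the shift through a moment condition that each client can solve alone. It then normalizes within small groups, whose outputs remain compatible because they share that condition. Our contributions are as follows.

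- We prove a finite-sample expansion around the oracle estimator, with constants independent of the graph, the number of clients, and the dimension (Theorem 1).
- On a fixed graph, we reduce the sandwich covariance to the efficiency bound, using a number of rounds that may grow arbitrarily slowly with $N$ (Theorem 2).
- We prove matching lower bounds for the rate and for the tradeoff between rounds and variance (Theorem 3). We also show that `EdgeDRM` can lose polynomial factors in $m$ (Theorem 4).
- We obtain a referral guarantee that holds for all queries simultaneously and allows a zero threshold (Corollary 1).

## 2 Problem setting, distributional model, and benchmarks

**Problem setting.** The clients $V=[m]$, $m\ge2$, form a connected graph $G=(V,E)$. As in Theorem 1 of Ma et al. (2026), a common encoder, fixed independently of the data, maps each input to $Z\in\mathbb R^d$. Client $i$ holds $n_i$ draws from $P_i$, and all draws are independent. Write $N=\sum_i n_i$ and $n=\min_i n_i$. Let $\mathbb E_i$ and $\widehat{\mathbb E}_i$ denote population and empirical means at client $i$.

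In one round, each client may send a message to each neighbor. Local computation is not counted. The private prediction heads enter the `EdgeDRM` objective through separate local terms and can be fitted without communication, so we study the routing coefficients.

**Distributional model.** Fix $\tau\in\mathbb R^d$ and let $T=T(z)=(1,z-\tau)\in\mathbb R^{d+1}$. For an unknown baseline $P_0$, the density-ratio model is
$$
\varphi_i:=dP_i/dP_0=\exp(a_i^{\star\top}T),\qquad a_i^\star=(b_i,\vartheta_i). \tag{1}
$$
The potential of client $i$ is $h_i(z)=\log n_i+a_i^{\star\top}T(z)$. Replacing $P_0$ by one of its exponential tilts shifts every $a_i^\star$ by the same vector and changes no comparison. We use this freedom to choose a baseline with mean $\tau$, and we call $\tau$ the *anchor*.

**Assumption 1.** All clients know $\tau$, and (1) holds with $\mathbb E_0Z=\tau$. For some $\kappa\ge1$ and all $v\in\mathbb R^d$,
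$$
\mathbb E_0e^{v^\top(Z-\tau)}\le e^{\kappa\|v\|^2},\qquad \operatorname{Cov}_0(Z)\succeq\kappa^{-1}I,\qquad \max_i\|\vartheta_i\|\le\kappa .
$$

The representations and density ratios may be unbounded. Unless stated otherwise, $c,C>0$ depend only on $\kappa$. For a failure probability $\delta\in(0,1)$, set
$$
p=d+1+\log(m/\delta).
$$

The anchor can be distributed with the encoder or obtained by one broadcast. If Assumption 1 holds for $P_0=P_1$ and its unknown mean, then the average of $Cp$ held-out observations at client 1 is a valid anchor with probability at least $1-\delta$, after enlarging $\kappa$ (Appendix B.1).

**Benchmarks.** Fix $i\ne j$ and $t\in\mathbb R^{d+1}$, and consider the comparison $t^\top(a_j^\star-a_i^\star)$. A query with representation $z$ corresponds to $t=T(z)$.

*The oracle.* If $P_0$ were known, the maximum likelihood estimator of $a_i^\star$ would have first-order error
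$$
o_i=M_i^{-1}(\widehat{\mathbb E}_i-\mathbb E_i)T,\qquad M_i=\mathbb E_i[TT^\top].
$$
Let $\sigma_{\rm or}^2=\operatorname{Var}\{t^\top(o_j-o_i)\}$.

*The edgewise estimator.* Up to a constant factor, the routing objective of `EdgeDRM` is
$$
\sum_{l\in V}\sum_{l'\sim l}\widehat{\mathbb E}_l\log\{1+e^{(a_{l'}-a_l)^\top T}\}. \tag{2}
$$
Let $\Sigma_G$ be the routing block of the limiting covariance in Theorem 1 of Ma et al. (2026). Let $\sigma_G^2$ be the variance that $\Sigma_G/N$ assigns to the comparison.

## 3 Anchored Training and Local Expert Referral

### 3.1 Decentralized training with a shared anchor

**Anchoring.** Let $e_1=(1,0,\ldots,0)=\mathbb E_0T$. Using only its own data, client $i$ computes
$$
\widetilde a_i\in\arg\min_a\big\{\widehat{\mathbb E}_i\Phi_i(-a^\top T)+a^\top e_1\big\},\qquad
\Phi_i(x)=\int_{-\infty}^x\big(e^s\wedge\sqrt{n_i/p}\big)\,ds. \tag{3}
$$
This convex problem is entropy balancing (Hainmueller, 2012) with truncated weights. It tilts the local sample to have mean $\tau$, so every client estimates its ratio to the same baseline.

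**Pooling.** Client $i$ is assigned a group $S_i\ni i$. Groups may overlap. For a group $S$, put
$$
N_S=\sum_{l\in S}n_l,\qquad n_S=\min_{l\in S}n_l,\qquad \pi_l=n_l/N_S,\qquad \widehat{\mathbb E}_S=\sum_{l\in S}\pi_l\widehat{\mathbb E}_l,
$$
and define $\mathbb E_S$ likewise. For $a=(a_l)_{l\in S}$, let
$$
w_j(a)=\frac{e^{a_j^\top T}}{\sum_{l\in S}\pi_le^{a_l^\top T}},\qquad
F_j(a)=\widehat{\mathbb E}_S\big[\{w_j(a)\wedge\sqrt{n_S/p}\}\,T\big].
$$
Starting from $a^{(0)}_j=\widetilde a_j$, the group makes $J\ge1$ passes
$$
a_j^{(s+1)}=a_j^{(s)}+\widehat M_j^{-1}\{\widehat{\mathbb E}_jT-F_j(a^{(s)})\},\qquad \widehat M_j=\widehat{\mathbb E}_j[TT^\top],\quad j\in S. \tag{4}
$$
Using the run for $S=S_i$, client $i$ outputs
$$
\widehat a_i=a_i^{(J)}-\sum_{l\in S}\pi_l(a_l^{(J)}-\widetilde a_l). \tag{5}
$$
The output is zero if a required minimizer or inverse does not exist. Only counts, coefficients, and weighted means are transmitted.

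**Groups and communication.** Groups and schedules are fixed in advance from $G$. We use three choices.

- *Singletons.* With $S_i=\{i\}$, we have $\widehat a_i=\widetilde a_i$ and no rounds are needed.
- *Tour segments.* Fix $1\le k<m$. Cut a depth-first tour of a spanning tree into segments of between $2k$ and $4k$ steps, and assign each client a segment that visits it. The tour uses each tree edge twice, so every segment visits more than $k$ clients and every edge carries at most two links. Pipelining the coefficients and sums along the segments takes $O(kJ)$ rounds, with $O(d)$ numbers per message.
- *Balls.* Let $S_i=\mathcal N_r(i)$ be the set of clients within distance $r$ of $i$. A pass gathers and broadcasts the coefficients, then gathers and returns the sums. With unrestricted message size, (5) takes at most $(4J+1)r$ rounds.

### 3.2 Referral with the fitted potentials

Each client sends $(n_i,\widehat a_i)$ to its neighbors, which defines $\widehat h_i(z)=\log n_i+\widehat a_i^\top T(z)$. We keep the referral rule of Ma et al. (2026). A query enters at a client $s$ and makes at most $L$ moves. It moves to the unvisited neighbor of largest fitted potential if the fitted increase exceeds a threshold $\eta\ge0$, and otherwise stops. The gain $\Gamma_L$ is the true potential of the terminal client minus $h_s(z)$.

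## 4 Theoretical Results

We give estimation guarantees (Section 4.1), lower bounds (Sections 4.2 and 4.3), and consequences for referral (Section 4.4). All proofs are in Appendix B.

### 4.1 How accurate are the potentials on an arbitrary graph?

The main theorem expands every fitted coefficient around its oracle error.

**Theorem 1.** *Suppose Assumption 1 holds and $n\ge Cp$. Fix any groups $S_i\ni i$ and any $J\ge1$. There are centered linear statistics $\xi_i$ such that, with probability at least $1-\delta$, for all $i\in V$,*
$$
\|\widehat a_i-a_i^\star-o_i-\xi_i\|\le\frac{Cp}{n_{S_i}},\qquad
\|o_i\|\le C\sqrt{\frac p{n_i}},\qquad
\|\xi_i\|\le C\sqrt{\frac p{N_{S_i}}}. \tag{6}
$$
*For all $i\ne j$ and $t$, the variance $\sigma^2=\operatorname{Var}\{t^\top(o_j+\xi_j-o_i-\xi_i)\}$ satisfies*
$$
|\sigma^2-\sigma_{\rm or}^2|\le C\|t\|^2\Big(\frac1{N_{S_i}}+\frac1{N_{S_j}}\Big). \tag{7}
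$$
*Along any sequence of problems with fixed $\kappa$, $\delta\to0$, $p^2/n\to0$, and $n\sigma^2/\|t\|^2$ bounded away from zero,*
$$
\sigma^{-1}t^\top\{(\widehat a_j-\widehat a_i)-(a_j^\star-a_i^\star)\}\xrightarrow{d}\mathcal N(0,1).
$$

In particular, $\max_i\|\widehat a_i-a_i^\star\|\le C\sqrt{p/n}$ on every graph, even with no communication beyond the anchor. One pass over tour segments costs $O(k)$ rounds and leaves excess variance at most $C\|t\|^2/(kn)$. No degree, spectral gap, or effective resistance appears, and stability of the iterates is proved as part of the theorem.

We next return to the fixed-graph regime of Ma et al. (2026), where Assumption 1 is unnecessary. Take $P_0=P_1$, $\tau=0$, and $S_i=V$, and omit the truncation in $F_j$. With $\chi(z)=e^{-\|z\|^2}$, client 1 broadcasts $\widehat{\mathbb E}_1[\chi T]$, and (3) is replaced by
$$
\widetilde a_i\in\arg\min_a\big\{\widehat{\mathbb E}_i[\chi e^{-a^\top T}]+a^\top\widehat{\mathbb E}_1[\chi T]\big\}. \tag{8}
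$$

**Theorem 2.** *Fix $G$ and distributions satisfying (1), with $\mathbb E_i\|Z\|^2<\infty$ for all $i$ and $\operatorname{Cov}_1(Z)\succ0$. Let $n_i/N\to\rho_i>0$. For every sequence $J\ge1$, this variant satisfies $\widehat a_i-\widehat a_1-a_i^\star=O_p(N^{-1/2})$. If $J\to\infty$ at any rate, then*
$$
\sqrt N\,(\widehat a_i-\widehat a_1-a_i^\star)_{i\ge2}\xrightarrow{d}\mathcal N(0,\Sigma^\star),\qquad \Sigma^\star\preceq\Sigma_G,
$$
*where $\Sigma^\star$ is the limiting covariance of centralized empirical likelihood.*

The matrix $\Sigma^\star$ is the classical semiparametric efficiency bound (Gilbert, 2000). It is reached here in $O(mJ)$ rounds with messages of size $O(d)$. To reach $\Sigma_G$, Ma et al. (2026) use $R\gg N$ stochastic gradient rounds or, in their appendix, order $\log N$ full-gradient rounds.

### 4.2 Can fewer samples or fewer rounds suffice?

The sensitivity of a comparison to the unknown baseline is measured by
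$$
D=\mathbb E_0\big|t^\top(\varphi_jM_j^{-1}-\varphi_iM_i^{-1})T\big|.
$$
This quantity does not depend on the graph or the other clients. It is positive whenever $P_0$ has a density, $P_i\ne P_j$, and $t\ne0$.

**Theorem 3.** *Let $G$ be any connected graph.*

*(a) Let $n_l=n\ge d+\log m$ for all $l$. For every estimator, including centralized ones, there are distributions $P_l=\mathcal N(\vartheta_l,I)$ with $\|\vartheta_l\|\le1$ such that, with probability at least $1/4$,*
$$
\max_{\{i,j\}\in E}\|(\widehat a_j-\widehat a_i)-(a_j^\star-a_i^\star)\|\ge c\sqrt{(d+\log m)/n}.
$$

*(b) Fix distributions satisfying Assumption 1, and let $n_l/N\to\rho_l>0$. Fix $i\ne j$, $t$, and $R\ge0$, and put $U=\mathcal N_R(i)\cup\mathcal N_R(j)$. There is a finite-dimensional submodel of (1), indexed by $\omega$ and passing through the truth at $\omega=0$, with the following property. Any estimator $\widehat\Delta$ of $\Delta=t^\top(a_j-a_i)$, formed from the states of $i$ and $j$ after $R$ rounds of unrestricted messages, satisfies*
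$$
\lim_{A\to\infty}\liminf_{N\to\infty}\sup_{\|\omega\|\le A/\sqrt N}
\mathbb E_\omega\big[A\wedge N\{\widehat\Delta-\Delta(\omega)\}^2\big]
\ge\lim_{N\to\infty}N\Big(\sigma_{\rm or}^2+\frac{D^2}{N_U}\Big).
$$

Part (a) shows that the uniform rate in Theorem 1 is minimax on every graph at a fixed confidence level.

For an edge $\{i,j\}$, the set $U$ lies in both $\mathcal N_{R+1}(i)$ and $\mathcal N_{R+1}(j)$. Hence `AnchorDRM` attains excess variance $C\|t\|^2/N_U$ in $5(R+1)$ rounds, while no $R$-round protocol can improve on $D^2/N_U$. When $D>0$, these bounds match up to factors independent of the graph. On a path with equal sample sizes, the optimal excess has order $1/(nR)$ for $1\le R\le m$, and tour segments attain it with messages of size $O(d)$.

### 4.3 How much does the edgewise objective lose?

The next result shows that a sharper analysis of `EdgeDRM` could not give Theorem 1.

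**Theorem 4.** *Let $d=1$, $\tau=0$, and $n_l=n$, and let each client have distribution $\mathcal N(0,1)$ or $\mathcal N(1,1)$. There are assignments of these distributions for which the following hold for every $t$, with an absolute constant $c>0$.*

*(a) For the endpoints of a path with $m\ge3$ clients, $\sigma_G^2\ge c\,m\|t\|^2/n$.*

*(b) For every $k\ge1$, some edge of a planar graph with $m=2k^2+2k+1$ clients has $\sigma_G^2\ge c\sqrt m\,\|t\|^2/n$.*

These instances satisfy Assumption 1 with $\kappa=1$, so `AnchorDRM` has $\sigma^2\le C\|t\|^2/n$ on all of them.

### 4.4 What follows for referral?

Write $h^\star=\max_ih_i(z)$. Following Ma et al. (2026), a query has *minimum local improvement* $\gamma>0$ if every client with $h_i(z)<h^\star$ has a neighbor whose potential is larger by at least $\gamma$.

**Corollary 1.** *Let $\varepsilon=C\|T(z)\|\sqrt{p/n}$. On the event (6), the following hold simultaneously for all queries $z$, entry clients $s$, and budgets $L$. The cumulative fitted score along any route has error at most $\varepsilon$, whatever the route's length. If $z$ has minimum local improvement $\gamma$ and $0\le\eta<\gamma-\varepsilon$, then*
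$$
\Gamma_L\ge\min\{h^\star-h_s(z),\,L(\gamma-\varepsilon)\}.
$$

Theorem 2 of Ma et al. (2026) concerns one query and large samples. Its tolerance depends on the graph, and its threshold must be at least that tolerance. Corollary 1 removes these restrictions under Assumption 1. In particular, it covers $\eta=0$, the value used in their experiments.

## 5 Conclusion and Limitations

A shared anchor lets each client identify its own routing potential. The minimax rate is then the same on every graph, and further communication reduces the excess variance in inverse proportion to the data within reach.

Like the earlier theory, ours requires a common encoder and a correctly specified density-ratio model. It concerns distributional compatibility rather than prediction accuracy, and we report no experiments. The constants in Theorem 1 can grow rapidly with $\kappa$, which bounds heterogeneity across the whole network. Pooling relays coefficients between non-neighboring group members during training, and Theorem 2 uses the whole graph as one group. The tradeoff between rounds and variance remains open when only neighboring distributions overlap well.

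## References

- Anderson, J. A. (1979). Multivariate logistic compounds. *Biometrika* 66.
- Berthier, R., Bach, F., and Gaillard, P. (2018). Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. arXiv:1805.08531.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Gilbert, P. B. (2000). Large sample theory of maximum likelihood estimates in semiparametric biased sampling models. *Ann. Statist.* 28.
- Gill, R. D., Vardi, Y., and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* 16.
- Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.
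- Han, L., Hou, J., Cho, K., Duan, R., and Cai, T. (2021). Federated adaptive causal estimation (FACE) of target treatment effects. arXiv:2112.09313.
- Han, L., Shen, Z., and Zubizarreta, J. (2023). Multiply robust federated estimation of targeted average treatment effects. arXiv:2309.12600.
- Hendrickx, J. M., Olshevsky, A., and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.
- Ionides, E. L. (2008). Truncated importance sampling. *J. Comput. Graph. Statist.* 17.
- Ma, Y., Wang, C., and Zhang, Q. (2026). Learning to refer: Inference-time collaboration in decentralized federated learning. arXiv:2610.26800.
- Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.
- Shirts, M. R., and Chodera, J. D. (2008). Statistically optimal analysis of samples from multiple equilibrium states. arXiv:0801.1426.
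- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vardi, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* 13.
- Wang, Z., Zhang, X., Zhang, X., Liu, Y., and Zhang, Q. (2026). Beyond aggregation: Guiding clients in heterogeneous federated learning. *ICLR*. arXiv:2509.23049.
- Zhang, A. G., and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.

## Appendix A. Related Work

**Density-ratio models and empirical likelihood.** The closest work is Ma et al. (2026), from which we take the referral problem and its potentials. Model (1) goes back to Anderson (1979). Its classical efficiency theory belongs to the study of biased sampling (Vardi, 1985; Gill et al., 1988; Gilbert, 2000). Zhang and Chen (2023) prove parametric efficiency for two samples when one dominates in size. Our expansion quantifies this effect when the additional data are spread over many clients with unknown coefficients. Micaletto (2026) proves finite-sample bounds for known unnormalized densities, which corresponds to known slopes, and also obtains lower bounds by tilting the baseline.

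**Balancing and reweighting.** The population form of (3) is an information projection (Csiszár, 1975). Han et al. (2021, 2023) fit exponential tilts at several sites from one shared mean, and our anchoring step uses that idea. Weight truncation follows Ionides (2008). Update (4) is a preconditioned iteration for the empirical-likelihood equations, related to the self-consistent iteration of Shirts and Chodera (2008). We add the combination of an anchor with groupwise pooling, its analysis uniformly over graphs and dimensions, and the matching communication bound.

**Estimation on graphs.** With independent observations on edges, pairwise-comparison error is governed by effective resistance (Hendrickx et al., 2019; Chen, 2023). Here observations belong to vertices, and resistance does not affect the minimax rate. Berthier et al. (2018) relate local estimation of a common mean to ball volume. Theorem 3(b) is an analogue in which clients share only an infinite-dimensional nuisance parameter.

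## Appendix B. Proofs

### B.1 Preliminary bounds

Assumption 1 holds in Appendices B.1 and B.2. The symbol $O(x)$ denotes a vector of norm at most $Cx$, or an array of such vectors.

Fix a group $S$ and put $\epsilon=\sqrt{p/n_S}$, which is as small as needed because $n\ge Cp$. Extend $w_j$ and $F_j$ to $j=0$ by setting $a_0=0$, and write $w_j^\star=w_j(a^\star)$. For an array $y=(y_l)_{l\in S}$, set $y_0=0$ and define
$$
\bar y=\sum_l\pi_ly_l,\qquad y_l^\circ=y_l-\bar y\quad(l\in S),\qquad \|y\|_1=\sum_l\pi_l\|y_l\|,\qquad \|y\|_\infty=\max_l\|y_l\|.
$$
We repeatedly use $\sum_l\pi_lw_l=1$ and $\mathbb E_S[w_j^\star f]=\mathbb E_jf$.

**Moments.** Normalization gives $-\kappa^3\le b_i\le0$, so $\|a_i^\star\|\le C$. Sub-Gaussianity and Cauchy–Schwarz bound $\mathbb E_0\exp\{x^\top T+c(v^\top T)^2\}$ uniformly over unit $v$ and bounded $x$. Jensen's inequality gives $w_j(a)\le e^{(a_j-\bar a)^\top T}$. Hence, for $\|a-a^\star\|_\infty\le1$ and $j,l\in S\cup\{0\}$,
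$$
\mathbb E_l[w_j(a)^q|v^\top T|^k]\le(Ck)^{k/2},\qquad 0\le q\le4,\quad k\ge1,\quad\|v\|=1. \tag{9}
$$

Let $Q_{jl}=\mathbb E_S[w_j^\star w_l^\star TT^\top]$. Then
$$
cI\preceq M_j\preceq CI,\qquad cI\preceq Q_{jl}\preceq CI,\qquad \sum_{l\in S}\pi_lQ_{jl}=M_j. \tag{10}
$$
The upper bounds follow from (9). For the lower bounds, apply
$$
\kappa^{-2}\le\{\mathbb E_0(v^\top T)^2\}^2\le\mathbb E_0[f(v^\top T)^2]\,\mathbb E_0[f^{-1}(v^\top T)^2]
$$
with $f=\varphi_j$ and with $f=\varphi_j\varphi_l/\sum_{l'}\pi_{l'}\varphi_{l'}$. In both cases $f^{-1}$ is an average of functions $e^{x^\top T}$ with $\|x\|\le C$, so the last factor is at most $C$.

**Concentration.** For functions $f=(f_l)_{l\in S}$ with values in $\mathbb R^{d+1}$ and $B\ge1$, define
$$
\mathbb Gf=\sum_l\pi_l(\widehat{\mathbb E}_l-\mathbb E_l)f_l,\qquad
[f]_B=\sup_{l\in S,\ \|v\|=1,\ k\ge2}\Big\{\frac{\mathbb E_l|v^\top f_l|^k}{k!\,B^{k-2}}\Big\}^{1/k}.
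$$
The latter is a seminorm that is nonincreasing in $B$.

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) applies to independent variables with $\sum_r\mathbb E|X_r|^k\le k!\,\nu b^{k-2}/2$ for all integers $k\ge2$. It states that their centered sum exceeds $\sqrt{2\nu x}+bx$ with probability at most $e^{-x}$. Applying it on a $1/2$-net of the sphere, of size at most $5^{d+1}$, gives for $x\ge p$
$$
\|\mathbb Gf\|\le C[f]_B\big(\sqrt{x/N_S}+Bx/N_S\big)\quad\text{with probability at least }1-e^{-10x}. \tag{11}
$$
By (9), each of $[T]_1$, $[(v^\top T)T]_1$, and $[(w_j^\star\wedge B)T]_B$ is at most $C$. Taking $S=\{j\}$, and using a second net for the matrix, shows that each of
$$
\|o_j\|\le C\sqrt{p/n_j},\qquad \|\widehat M_j-M_j\|\le C\sqrt{p/n_j} \tag{12}
$$
fails with probability at most $e^{-8p}$.

**Obtaining an anchor.** Suppose Assumption 1 holds for $P_0=P_1$ and its mean $\tau_1$. Let $\Lambda(x)=\log\mathbb E_1e^{x^\top(Z-\tau_1)}$. Its Hessian is the covariance of the corresponding tilt. The argument for (10), followed by a Schur complement, gives $\nabla^2\Lambda\succeq c_1I$ on the unit ball.

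If $\|\tau-\tau_1\|<c_1/2$, then $\Lambda(x)-x^\top(\tau-\tau_1)$ vanishes at zero and is positive on the unit sphere. Its interior minimizer defines a tilt with mean $\tau$. This tilt is sub-Gaussian by the exponential moment bound above, has covariance at least $c_1I$, and changes the slopes by at most one. By (11), the average $\tau$ of $Cp$ held-out observations is this close to $\tau_1$ with probability at least $1-\delta$. Theorem 1 then applies conditionally on those observations.

**Lemma 1 (uniform expansion).** *Fix $j\in S\cup\{0\}$ and $r\in[\epsilon,1]$. Then $\mathbb EF_j(a^\star)=\mathbb E_jT+O(\epsilon^2)$. With probability at least $1-e^{-8p}$, uniformly over $\|u\|_\infty\le r$,*
$$
F_j(a^\star+u)=F_j(a^\star)+M_ju_j-\sum_l\pi_lQ_{jl}u_l+O(r^2). \tag{13}
$$

*Proof.* **Step 1: The expectation.** The derivative of $\log w_j$ in direction $y$ is
$$
L_y=y_j^\top T-\sum_l\pi_lw_ly_l^\top T.
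$$
Jensen's inequality with weights $\pi_lw_l$, together with (9), gives $\mathbb E_l|L_y|^k\le(Ck)^{k/2}\|y\|_\infty^k$. Also,
$$
|\partial_y^2w_j|\le w_j\Big\{L_y^2+\sum_l\pi_lw_l(y_l^\top T)^2\Big\}.
$$
Cauchy–Schwarz therefore yields $\|\partial_y^2\mathbb E_S[w_jT]\|\le C\|y\|_\infty^2$ whenever $\|a-a^\star\|_\infty\le1$. At $a^\star$, the map $\mathbb E_S[w_jT]$ has value $\mathbb E_jT$ and derivative $M_jy_j-\sum_l\pi_lQ_{jl}y_l$.

Put $B=1/\epsilon$. Since $(w-B)_+\le\epsilon^2w^3$, truncation changes the expectation by $O(\epsilon^2)$. Taylor's theorem proves the first claim and the expected version of (13).

**Step 2: The fluctuation.** Let $f_u=\{w_j(a^\star+u)\wedge B\}T$. Integrating along the segment from $u'$ to $u$ gives
$$
|v^\top(f_u-f_{u'})|^k\le B^{k-2}\int_0^1w_j^2\,|L_{u-u'}|^k\,|v^\top T|^k\,ds.
$$
Cauchy–Schwarz, (9), and $k^k\le e^kk!$ imply $[f_u-f_{u'}]_B\le C\|u-u'\|_\infty$.

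For $s\ge1$, choose an $r2^{-s}$-net of $\{\|u\|_\infty\le r\}$ with at most $(3\cdot2^s)^{|S|(d+1)}\le e^{2s|S|p}$ points. Use $\{0\}$ at level zero, and link each point to a nearest point at the preceding level. Apply (11) to every level-$s$ link with $x=2s|S|p$. The total failure probability is at most $\sum_{s\ge1}e^{-18sp}\le e^{-8p}$.

Since $N_S\ge|S|n_S$, we have $x/N_S\le2s\epsilon^2$. Summing along the links and using continuity gives
$$
\sup_{\|u\|_\infty\le r}\|\mathbb G(f_u-f_0)\|\le C\sum_{s\ge1}r2^{-s}(\sqrt s+s)\epsilon\le Cr^2.\qquad\square
$$

**Lemma 2 (contraction).** *Define $(\mathsf Ky)_j=M_j^{-1}\sum_l\pi_lQ_{jl}y_l$ for $j\in S$. Then $\mathsf K$ fixes constant arrays, and*
$$
\|(\mathsf K^sy)^\circ\|_\infty\le Ce^{-cs}\|y\|_1,\qquad s\ge1. \tag{14}
$$

*Proof.* The first claim follows from (10). The operator $\mathsf K$ is self-adjoint for $\langle y,y'\rangle=\sum_j\pi_jy_j^\top M_jy_j'$. Moreover,
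$$
\langle y,\mathsf Ky\rangle=\mathbb E_S\Big(\sum_l\pi_lw_l^\star y_l^\top T\Big)^2\ge0,
$$
$$
\langle y,(I-\mathsf K)y\rangle=\frac12\sum_{j,l}\pi_j\pi_l(y_j-y_l)^\top Q_{jl}(y_j-y_l)\ge c\langle y^\circ,y^\circ\rangle.
$$
Let $\Pi$ be the orthogonal projection onto constant arrays. These inequalities show that $\mathsf W=\mathsf K-\Pi$ has operator norm at most $1-c$ for this inner product.

By (10), $\|\mathsf Wy\|_\infty\le C\|y\|_1$ and $c\|y\|_1\le\langle y,y\rangle^{1/2}\le C\|y\|_\infty$. Use the first bound for the outer factors of $\mathsf W^s$ and the operator norm for the others. This gives $\|\mathsf W^sy\|_\infty\le Ce^{-cs}\|y\|_1$. Finally, $\mathsf K^s=\mathsf W^s+\Pi$, and centering removes $\Pi y$. $\square$

### B.2 Proof of Theorem 1

The proof uses at most $2m^2+5m$ events from (11)–(13), each failing with probability at most $e^{-8p}$. We work on their intersection, which has probability at least $1-\delta$.

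**Step 1: Anchoring.** Take $S=\{i\}$ and $j=0$ in Lemma 1, and write $\epsilon_i=\sqrt{p/n_i}$. Here $Q_{0i}=M_0$. Define
$$
f_i^{\rm anc}=(\varphi_i^{-1}\wedge\epsilon_i^{-1})T,\qquad \zeta_i=(\widehat{\mathbb E}_i-\mathbb E_i)f_i^{\rm anc}.
$$
By (11), $\|\zeta_i\|\le C\epsilon_i$. For $\|u\|\le r$, the gradient of (3) at $a_i^\star+u$ is
$$
e_1-F_0(a_i^\star+u)=M_0u-\zeta_i+O(r^2).
$$
On $\|u\|=r$, its inner product with $u$ is at least $cr^2-C\epsilon_ir-Cr^3$. This is positive when $r$ is a large constant multiple of $\epsilon_i$ and $\epsilon_i$ is small. By convexity, minimizers exist and all lie inside this sphere. The first-order condition gives
$$
\widetilde u_i:=\widetilde a_i-a_i^\star=M_0^{-1}\zeta_i+O(\epsilon_i^2). \tag{15}
$$

**Step 2: Stability of pooling.** Fix $S=S_i$. Put $u^{(s)}=a^{(s)}-a^\star$ and, for $j\in S$,
$$
g_j=M_j^{-1}\{\widehat{\mathbb E}_jT-F_j(a^\star)\},\qquad f_j^{\rm pool}=M_j^{-1}(w_j^\star\wedge\epsilon^{-1})T.
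$$
In $\mathbb Gf_j^{\rm pool}$, the same function is used at every client. Lemma 1, (11), and (12) give
$$
g_j=o_j-\mathbb Gf_j^{\rm pool}+O(\epsilon^2),\qquad \|g\|_\infty\le C\epsilon. \tag{16}
$$

For $j\in S$, a common shift of the coefficients leaves $F_j$ unchanged. Thus (13) applies whenever $\|(u^{(s)})^\circ\|_\infty\le r$. Since $\|\widehat M_j^{-1}M_j-I\|\le C\epsilon$, update (4) then reads
$$
u^{(s+1)}=\mathsf Ku^{(s)}+g+\varrho^{(s)},\qquad \|\varrho^{(s)}\|_\infty\le Cr^2. \tag{17}
$$
If (17) holds for the first $s$ passes, then
$$
(u^{(s)})^\circ=(\mathsf K^s\widetilde u)^\circ+\sum_{\ell=0}^{s-1}\{\mathsf K^\ell(g+\varrho^{(s-1-\ell)})\}^\circ. \tag{18}
$$
By (14)–(16), this has norm at most $C_1(\epsilon+r^2)$, with $C_1\ge1$ independent of $s$ and $r$. Choose $r=2C_1\epsilon$. For small $\epsilon$, the bound is at most $r$. Induction establishes (17) and (18) for every $s$.

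**Step 3: The oracle expansion.** By (5), $\widehat a_i-a_i^\star=(u^{(J)})_i^\circ+\sum_l\pi_l\widetilde u_l$. Define the deterministic linear maps
$$
\mathsf Ay=-\bar y+\sum_{\ell=1}^{J-1}(\mathsf K^\ell y)^\circ,\qquad \mathsf By=\bar y+(\mathsf K^Jy)^\circ.
$$
By (14), both have norm at most $C$ from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. Their blocks are therefore $\pi_lA_{il}$ and $\pi_lB_{il}$, with $\|A_{il}\|,\|B_{il}\|\le C$. Equation (18) becomes
$$
\widehat a_i-a_i^\star=g_i+\sum_l\pi_l(A_{il}g_l+B_{il}\widetilde u_l)+O(\epsilon^2).
$$
Substituting (15) and (16) gives $\widehat a_i-a_i^\star=o_i+\xi_i+O(\epsilon^2)$, where $\xi_i=\mathbb G\psi$ and
$$
\psi_l=A_{il}M_l^{-1}T+B_{il}M_0^{-1}f_l^{\rm anc}-f_i^{\rm pool}-\sum_{j\in S}\pi_jA_{ij}f_j^{\rm pool}.
$$
Every truncation level here is at most $B=\sqrt{N_S/p}$, so $[\psi]_B\le C$. By (11), $\|\xi_i\|\le C\sqrt{p/N_S}$. This proves (6).

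**Step 4: Variance and normality.** By (9), $\mathbb E_l|t^\top\psi_l|^3\le C\|t\|^3$. Independence gives
$$
\operatorname{Var}(t^\top\xi_i)\le C\|t\|^2\sum_l\frac{\pi_l^2}{n_l}=\frac{C\|t\|^2}{N_{S_i}}.
$$
For $l\in S_i$,
$$
|\operatorname{Cov}(t^\top o_l,t^\top\xi_i)|\le C\|t\|^2\frac{\pi_l}{n_l}=\frac{C\|t\|^2}{N_{S_i}},
$$
and this covariance vanishes for $l\notin S_i$. The same bounds hold for $\xi_j$. Expanding $\sigma^2$ and applying Cauchy–Schwarz to the covariance of $\xi_i$ and $\xi_j$ proves (7).

The linear part of the comparison error is a sum of independent centered terms, one per observation. Their third absolute moments sum to at most $C\|t\|^3/n^2=o(\sigma^3)$. The remainder is at most $C\|t\|p/n=o(\sigma)$ with probability tending to one. Lyapunov's theorem completes the proof. $\square$

### B.3 Proof of Theorem 2

Here $S=V$, and constants may depend on the fixed problem.

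**Step 1: Anchoring.** The gradient of (8) at $a_i^\star$ is $\widehat{\mathbb E}_1[\chi T]-\widehat{\mathbb E}_i[\chi T/\varphi_i]$. It is centered with bounded summands, so it is $O_p(N^{-1/2})$. The Hessian converges locally uniformly to a continuous limit, equal at $a_i^\star$ to $\mathbb E_1[\chi TT^\top]\succ0$. Convexity gives $\widetilde u=O_p(N^{-1/2})$.

**Step 2: Pooling.** The distributions are equivalent and are not supported on a hyperplane. Also $w_j\le1/\pi_j$ and $\pi\to\rho$. Hence (10), and with it Lemma 2, holds for large $N$. The array $g$ is centered and $O_p(N^{-1/2})$, and $\widehat M_j\to_pM_j$.

The derivative of $w_jT$ is continuous in $(a,\pi)$ and has envelope $C\|T\|^2$. By the uniform law of large numbers, (13) holds with remainder $o_p(1)\|u\|_\infty$, uniformly over $\|u\|_\infty\le N^{-1/4}$. While $(u^{(s)})^\circ$ lies in this set, (17) holds with
$$
\|\varrho^{(s)}\|_\infty\le o_p(1)\{\|g\|_\infty+\|(u^{(s)})^\circ\|_\infty\},
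$$
where the $o_p(1)$ factor does not depend on $s$. Induction in (18) gives $\sup_s\|(u^{(s)})^\circ\|_\infty\le C(\|\widetilde u\|_\infty+\|g\|_\infty)$ with probability tending to one. This proves the rate.

Without truncation, $\sum_j\pi_jM_jg_j=0$, so $\Pi g=0$. Therefore $u^\infty=\sum_{\ell\ge0}\mathsf K^\ell g$ converges and solves $(I-\mathsf K)u^\infty=g$. If $J\to\infty$, (18) gives
$$
(u^{(J)})^\circ=(u^\infty)^\circ+o_p(N^{-1/2}).
$$
The equation for $u^\infty$ is the linearization of the centralized score equations $\widehat{\mathbb E}_jT=F_j(a)$. The central limit theorem gives the stated limit with covariance $\Sigma^\star$.

**Step 3: The two influence functions.** Consider a contrast $\sum_l\lambda_l^\top a_l$ with $\sum_l\lambda_l=0$. By the spectral gap in Lemma 2, some array $x$ solves $\pi_lM_l\{(I-\mathsf K)x\}_l=\lambda_l$. Self-adjointness gives
$$
\sum_l\lambda_l^\top u_l^\infty=\langle x,g\rangle=\sum_l\pi_l\widehat{\mathbb E}_l\psi_l,\qquad
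\psi_l=x_l^\top T-f,\quad f=\sum_j\pi_jw_j^\star x_j^\top T.
$$

For `EdgeDRM`, put $q_{lj}=\varphi_j/(\varphi_l+\varphi_j)$ and $H_{lj}=\mathbb E_l[q_{lj}TT^\top]=H_{jl}\succ0$. At $a^\star$, the derivative of (2) in direction $y$ is $\sum_l\sum_{j\sim l}\widehat{\mathbb E}_l[q_{lj}(y_j-y_l)^\top T]$. Its population Hessian form is $\sum_{\{l,j\}\in E}(y_l-y_j)^\top H_{lj}(y_l-y_j)$.

The sandwich linearization of the contrast is consequently $\sum_l\widehat{\mathbb E}_l\phi_l$, where $y$ and $\phi$ satisfy
$$
\sum_{j\sim l}H_{lj}(y_l-y_j)=\lambda_l,\qquad
\phi_l=\sum_{j\sim l}q_{lj}(y_l-y_j)^\top T. \tag{19}
$$

**Step 4: Comparing the variances.** Direct substitution shows
$$
\pi_l\mathbb E_l[\psi_lT]=\mathbb E_l[\phi_lT]=\lambda_l,\qquad
\sum_l\pi_l\varphi_l\psi_l=\sum_l\varphi_l\phi_l=0.
$$
The covariance between our linear term and the difference of the two linear terms is
$$
\frac1N\sum_l\mathbb E_l\big[(\psi_l-\mathbb E_l\psi_l)(\phi_l-\pi_l\psi_l)\big].
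$$
Each $\psi_l-\mathbb E_l\psi_l$ is an affine function minus the common function $f$. The affine parts contribute zero by the first identity, and $f$ contributes zero by the second. Thus the edgewise variance equals ours plus the variance of the difference. Passing to the limit for every contrast gives $\Sigma^\star\preceq\Sigma_G$. $\square$

### B.4 Proof of Theorem 3

**Part (a).** Let $V_+$ be the larger side of the bipartition of a spanning tree. Choose a $1/2$-separated set $\mathcal V$ of at least $\max\{2,2^{d/8}\}$ unit vectors in $\mathbb R^d$. For each $(l,v)\in V_+\times\mathcal V$, set $\vartheta_l=rv$ and all other slopes to zero. Include the null hypothesis in which all slopes vanish.

The number $M\ge2$ of alternatives satisfies $\log M\ge c(d+\log m)$. Every vertex of $V_+$ has a neighbor outside $V_+$, so any two hypotheses differ by at least $r/2$ on some edge. Each alternative has Kullback–Leibler divergence $nr^2/2$ from the null.

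By Tsybakov (2009, Theorem 2.5), if this divergence is at most $(\log M)/16$, every estimator errs by at least half the separation with probability at least $1/4$ under some hypothesis. Take $r=c'\sqrt{(d+\log m)/n}$ for a small absolute constant $c'$.

**Part (b).** Let $f$ be the sign of $t^\top(\varphi_jM_j^{-1}-\varphi_iM_i^{-1})T$, and put $\beta_l=M_l^{-1}\mathbb E_l[Tf]$. Then $t^\top(\beta_j-\beta_i)=D$. The residual $f-\beta_l^\top T$ is orthogonal to $T$ under $P_l$. In particular, it is centered, and its second moment is at most one.

For $\omega_0\in\mathbb R$ and $\omega_l\in\mathbb R^d$, with $\omega_l=0$ outside $U$, define
$$
dP_l^\omega\propto\exp\{\omega_l^\top(Z-\tau)+\omega_0(f-\beta_l^\top T)\}\,dP_l.
$$
The factor $e^{\omega_0f}$ is common to all clients, so this is a density-ratio model. Keep the conditional laws of inputs and labels given $Z$ fixed. After $R$ rounds, the states of $i$ and $j$ depend only on the data in $U$ and on independent randomness.

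The representations in $U$ form a regular exponential family, which is locally asymptotically normal. The scores at client $l$ are $Z-\mathbb E_lZ$ for $\omega_l$ and $f-\beta_l^\top T$ for $\omega_0$. The information matrix $I_N$ is therefore block diagonal, with blocks
$$
n_l\operatorname{Cov}_l(Z)\quad(l\in U),\qquad I_0=\sum_{l\in U}n_l\mathbb E_l(f-\beta_l^\top T)^2\le N_U.
$$
If $D=0$, omit $\omega_0$. If $D>0$, then $I_0>0$, since $I_0=0$ would force $\beta_i=\beta_j$.

Write $t=(t_0,t')$ and $t_l=t'-t_0(\mathbb E_lZ-\tau)$ for $l\in\{i,j\}$. The derivatives of $\Delta$ at zero with respect to $\omega_j$, $\omega_i$, and $\omega_0$ are $t_j$, $-t_i$, and $-D$. All others vanish. Block inversion of $M_l$ gives
$$
t^\top o_l=t_l^\top\operatorname{Cov}_l(Z)^{-1}(\widehat{\mathbb E}_l-\mathbb E_l)Z.
$$
Consequently,
$$
\nabla\Delta^\top I_N^{-1}\nabla\Delta\ge\sigma_{\rm or}^2+D^2/N_U.
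$$
In a locally asymptotically normal family, the local minimax risk in the theorem is at least $\lim N\nabla\Delta^\top I_N^{-1}\nabla\Delta$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This proves (b).

**Positivity of $D$.** Suppose $P_0$ has a density, $t\ne0$, and $D=0$. Then $(\varphi_j/\varphi_i)\ell_j=\ell_i$ on a set of positive Lebesgue measure, where $\ell_l=t^\top M_l^{-1}T$ is a nonzero affine function. By analyticity, the identity holds everywhere. A nonconstant exponential is not a ratio of affine functions, so $P_i=P_j$. $\square$

### B.5 Proof of Theorem 4

Apply (19) with $\lambda_j=t$, $\lambda_i=-t$, and all other $\lambda_l=0$. Then $\sigma_G^2=n^{-1}\sum_l\operatorname{Var}_l(\phi_l)$. Call $H_{ll'}(y_l-y_{l'})$ the flow from $l'$ to $l$, so that $\lambda_l$ is the net inflow at $l$.

A client has type $\alpha\in\{0,1\}$ if its distribution is $\mathcal N(\alpha,1)$. In this proof, $H_{00}$, $H_{01}$, and $H_{11}$ denote the edge matrices for the corresponding pairs of types.

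**Step 1: The cost of changing type.** Suppose a client $l$ of type $\alpha$ receives total flow $x$ from neighbors of one type and sends it to neighbors of the other. Then
$$
\phi_l=\pm x^\top\big(qH_{01}^{-1}-\tfrac12H_{\alpha\alpha}^{-1}\big)T,
$$
where $q$ is a nonconstant logistic function of $z$.

If $x\ne0$, the function $q\,x^\top H_{01}^{-1}T$ is nonzero and tends to zero at one end of the line. It is therefore not affine, and $\phi_l$ is not constant. Thus $\operatorname{Var}_l(\phi_l)$ is one of two fixed positive definite quadratic forms in $x$, and is at least $c\|x\|^2$.

**Step 2: The path.** Assign types in the order $0,0,1,1,0,0,\ldots$. The flow along every edge is $t$, and each interior client has one neighbor of each type. Step 1 gives $\sigma_G^2\ge c(m-2)\|t\|^2/n$.

**Step 3: The planar graph.** Take hubs $s_0,\ldots,s_{2k}$ of alternating types, beginning with type 0. Join $s_{\ell-1}$ to $s_\ell$ by $k$ two-edge paths whose middle vertices are distinct and have the type of $s_{\ell-1}$. Add the edge $\{s_0,s_{2k}\}$, whose comparison we estimate. This graph is planar and has $2k^2+2k+1$ vertices.

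Put
$$
\Omega=H_{00}^{-1}+2H_{01}^{-1}+H_{11}^{-1},\qquad x=(I+H_{00}\Omega)^{-1}t.
$$
The inverse exists because $H_{00}\Omega$ has positive eigenvalues. Send flow $x/k$ along each two-edge path and flow $H_{00}\Omega x$ along the added edge. The total flow is $t$. Parallel paths give equal increments of $y$, and both the chain and the added edge give $y_{s_{2k}}-y_{s_0}=\Omega x$. Hence this flow solves (19).

Step 1 applies at all $2k-1$ interior hubs, and $\|x\|\ge c\|t\|$ independently of $k$. Therefore $\sigma_G^2\ge c(2k-1)\|t\|^2/n$. $\square$

### B.6 Proof of Corollary 1

By (6), $|(\widehat h_j-\widehat h_i)-(h_j-h_i)|\le\varepsilon$ for all pairs $i,j$ and every query. Cumulative scores telescope, which proves the first claim.

For the second, we adapt the ascent argument of Ma et al. (2026). Fitted potentials increase strictly along the route. At a nonoptimal client $i$, some neighbor $j^\star$ has $h_{j^\star}-h_i\ge\gamma$. Its fitted increase is at least $\gamma-\varepsilon>\eta\ge0$, so it is unvisited and the query moves if budget remains. The selected neighbor $j$ has $\widehat h_j\ge\widehat h_{j^\star}$, which gives
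$$
h_j\ge h_{j^\star}-\varepsilon\ge h_i+\gamma-\varepsilon.
$$

Every nonoptimal client has potential at most $h^\star-\gamma$. Since $\gamma>\varepsilon$, a query at a maximizer never moves to a nonoptimal client. The route therefore either ends at a maximizer or makes $L$ moves, each gaining at least $\gamma-\varepsilon$. $\square$
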